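# Indexability of Perishable Items: A Short Proof by Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short proof of the main theorem of Jacko (2013) on the knapsack problem for perishable items. The theorem states that an item with positive promotion power and restricted expected salvage value is indexable, gives its index in closed form, and shows that the index does not decrease as the deadline approaches. We subtract the value of permanent promotion from the Bellman equation and read the optimal action off the resulting recursion. The argument covers every discount factor in $[0,1]$ and every real promotion cost, and uses no general indexability theorem. We also show that, under positive promotion power, indexability persists without the salvage restriction, with a different formula.

**Keywords** restless bandits · Whittle index · indexability · perishability · dynamic programming

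## 1 Introduction

The index rule of Whittle (1988) is a standard heuristic for sharing a scarce resource among randomly evolving competitors. It requires each competitor to be *indexable*: every state must have a critical price below which the resource is worth buying and above which it is not. Establishing this property is often the main mathematical task in an application.

In the *knapsack problem for perishable items* (Jacko and Niño-Mora, 2007, 2009; Jacko, 2013), the competitors are products with deadlines and the resource is a retailer's promotion space. Jacko (2013, Theorem 2) proved indexability under the two conditions in Assumption 1 below, and obtained the index values on which his index-knapsack heuristic is built. His proof evaluates marginal revenue and marginal work for every pair of a state and a threshold policy. It then invokes the indexability theorem of Niño-Mora (2002), which rests on partial conservation laws.

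This paper proves the same theorem from the Bellman equation alone. Let $E_t$ be the gain of optimal control over permanent promotion when $t$ periods remain. We show that $E_t$ obeys a one-line recursion in which the promotion cost enters only through its difference from the claimed index value. Two sign observations then finish the proof.

Section 2 describes the model. Section 3 contains the theorem, its complete proof, and a comparison with earlier work. Section 4 states two supplementary results, which are proved in Appendices A and B and are not used in Section 3.

## 2 MDP Model of Perishable Item

We consider the single-item Markov decision process (MDP) of Jacko (2013). An item has volume $W>0$, revenue $R>0$ if sold, and expected salvage value $\alpha R$ if unsold at its deadline, where $\alpha\le 1$. The discount factor is $0\le\beta\le1$.

In state $t\in\mathcal T:=\{1,\dots,T\}$ the item is unsold and $t$ periods remain. The lifetime $T$ is any positive integer; an item that never perishes is treated in Section 4. There are two actions, with parameters $0<p,q\le1$:

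- *promoting* costs $\nu W$, and the item is sold in the current period with probability $1-p$;
- *not promoting* is free, and the item is sold in the current period with probability $1-q$.

The promotion cost $\nu$ is an arbitrary real number. The process ends with the sale or, one period after the last decision, with the receipt of the salvage value.

Let $V_t$ be the maximal expected total discounted net revenue from state $t$, over randomized non-anticipative policies. Put $V_0:=\alpha R$, the value of an item that reaches its deadline unsold. Backward induction (Puterman, 1994, Chapter 4) gives

$$
V_t=\max\bigl\{R(1-p)-\nu W+\beta pV_{t-1},\;\; R(1-q)+\beta qV_{t-1}\bigr\},\qquad t\in\mathcal T, \tag{1}
$$

and an action is optimal in state $t$ exactly when its entry attains the maximum. Throughout, the first entry of a maximum belongs to promoting and the second to not promoting.

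**Definition 1 (Indexability; cf. Jacko, 2013)** The item is *indexable* if each state $t\in\mathcal T$ has exactly one number $\nu_t^*\in[-\infty,\infty]$, its *index value*, such that promoting is optimal in $t$ for all $\nu\le\nu_t^*$ and not promoting is optimal in $t$ for all $\nu\ge\nu_t^*$.

## 3 Optimal Promotion by Backward Induction

The hypotheses are exactly those of Jacko (2013).

**Assumption 1**

(i) [Positive Promotion Power] $q>p$;

(ii) [Restricted Expected Salvage Value] $(1-q)-\alpha(1-\beta q)\ge0$.

### 3.1 Indexability and Index Values

We use the convention $0^0=1$.

**Theorem 1 (Indexability and Time Monotonicity; Jacko, 2013)** *Let Assumption 1 hold. Then the item is indexable, with index values*

$$
\nu_t^*=\frac RW\left\{[(1-p)-\alpha(1-\beta p)]-\frac{[(1-q)-\alpha(1-\beta q)]\,(1-\beta p)}{(1-\beta q)+(\beta q-\beta p)(\beta p)^{t-1}}\right\},\qquad t\in\mathcal T, \tag{2}
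$$

*and $\nu_1^*\ge\nu_2^*\ge\dots\ge\nu_T^*$.*

*Proof* Put $a:=R[(1-p)-\alpha(1-\beta p)]$ and $b:=R[(1-q)-\alpha(1-\beta q)]$, so that $b\ge0$. Since $\beta p<1$, we can define

$$
g_t:=\frac{1-(\beta p)^t}{1-\beta p},\qquad
w_t:=g_t-\beta q\,g_{t-1}=\frac{(1-\beta q)+(\beta q-\beta p)(\beta p)^{t-1}}{1-\beta p}. \tag{3}
$$

The sequence $w_t$ is nonincreasing. It is also positive, because the two terms of its numerator are nonnegative and the second is positive when the first vanishes. The numbers in (2) are $\nu_t^*=(a-b/w_t)/W$, so they are nonincreasing in $t$.

Now fix $\nu$, write $x:=a-\nu W$, and define $E_t$ by $V_t=\alpha R+xg_t+E_t$. Substitute this expression for $V_{t-1}$ in (1) and subtract $\alpha R+xg_t$ from both entries. They become

$$
x-x(g_t-\beta p\,g_{t-1})+\beta pE_{t-1}
\qquad\text{and}\qquad
b-xw_t+\beta qE_{t-1}.
$$

Since $g_t-\beta p\,g_{t-1}=1$ and $b-xw_t=Ww_t(\nu-\nu_t^*)$, equation (1) reads

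$$
\boxed{\,E_t=\max\bigl\{\beta pE_{t-1},\;\;\beta qE_{t-1}+Ww_t(\nu-\nu_t^*)\bigr\},\qquad E_0=0.\,} \tag{4}
$$

The first entry shows inductively that $E_t\ge0$ for all $t$. Consider any state $t$.

- Suppose $\nu>\nu_t^*$. As $\beta qE_{t-1}\ge\beta pE_{t-1}$, the second entry of (4) is strictly larger than the first.
- Suppose $\nu\le\nu_t^*$. Then $\nu\le\nu_s^*$ for all $s\le t$, so (4) gives successively $E_0=E_1=\dots=E_{t-1}=0$. The two entries in state $t$ are therefore $0$ and $Ww_t(\nu-\nu_t^*)$.

Hence only promoting is optimal if $\nu<\nu_t^*$, both actions are optimal if $\nu=\nu_t^*$, and only not promoting is optimal if $\nu>\nu_t^*$. So $\nu_t^*$, and no other number, satisfies Definition 1. □

The substitution has a simple meaning. The quantity $\alpha R+xg_t$ is the net revenue from promoting until the item is sold or perishes, and $b-xw_t$ is the gain from skipping only the first of these promotions. The index value is the cost at which this gain is zero. Thus the substitution also produces formula (2), which need not be known in advance.

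### 3.2 Relation to Earlier Work

The closest earlier argument is that of Jacko (2013, Appendices B and C). It is the only complete proof of Theorem 1 that we have examined, and we know of no shorter one in the literature. It has four stages:

(i) computing marginal revenue and marginal work for all states and all threshold policies, from multi-period transition probabilities;

(ii) proving that all these marginal works are positive;

(iii) bringing the relevant revenue-to-work ratios to the form (2) and checking their monotonicity;

(iv) applying the theorem of Niño-Mora (2002) to conclude that these ratios determine the optimal actions.

The first paragraph of our proof retains two small pieces of this argument. The quantity $Ww_t$ is Jacko's marginal work under permanent promotion, and the monotonicity of (2) is read off as he does. The two-parameter computation in stages (i) and (ii) is no longer needed, since only one policy is evaluated. Stage (iv), where optimality is actually established, is replaced by the two cases following (4).

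Dynamic programming has been used for related models. Graczová and Jacko (2014) treat inventories of several units, obtaining indexability under an assumed structure of the optimal policy. Yu et al (2018) give an elementary indexability proof for deadline scheduling, where a job advances deterministically and only while it is served. As the survey of Niño-Mora (2023, Section 5) explains, direct proofs usually establish optimality of threshold policies, find the best threshold, and prove its monotonicity in the cost. Recursion (4) makes these separate steps unnecessary.

The ideas behind (4) are classical. Testing a policy against one-period deviations goes back to Howard (1960), and subtracting a fixed function from the value is known as potential-based reward shaping (Ng et al, 1999). The second case of the proof follows the reasoning of the *monotone case* of optimal stopping (Chow and Robbins, 1961); compare also the *deteriorating case* of Gittins (1979). Our contribution is to observe that, with permanent promotion as the reference policy, these ideas give all of Theorem 1.

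## 4 Other Cases

Jacko (2013, Proposition 3) obtains the index of a nonperishable item as a limit of (2). The same substitution verifies this value directly whenever his formula is defined.

**Proposition 1 (Nonperishable Item)** *Let $q>p$ and $\beta q<1$. An item that stays on sale until it is sold is indexable, with index value*

$$
\nu_\infty^*=\frac RW\,\frac{(1-\beta)(q-p)}{1-\beta q}.
$$

If Assumption 1(ii) fails, the appropriate reference policy is never to promote.

**Proposition 2 (Large Salvage Value)** *Let $q>p$ and $(1-q)-\alpha(1-\beta q)<0$. Then the perishable item is indexable, with index values*

$$
\widetilde\nu_t=\frac RW\left\{[(1-p)-\alpha(1-\beta p)]-[(1-q)-\alpha(1-\beta q)]\Bigl(1+(\beta q-\beta p)\sum_{s=0}^{t-2}(\beta q)^s\Bigr)\right\},\qquad t\in\mathcal T.
$$

*These values are strictly increasing in $t$ if $\beta>0$, and constant if $\beta=0$.*

So every perishable item with positive promotion power is indexable. For such an item with $\beta>0$ and $T\ge2$, Assumption 1(ii) is necessary as well as sufficient for the time monotonicity in Theorem 1.

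## 5 Conclusion

We have derived indexability, the index formula and time monotonicity, under the original hypotheses, from one substitution in the Bellman equation. The salvage restriction serves only to fix the direction in which the index moves over time. These results concern a single unit of a single product. They do not address indexability of larger inventories or performance guarantees for the index-knapsack heuristic.

## A Proof of Proposition 1

The value of the unsold item satisfies (1) with the time subscripts removed. The solution is unique, because the right-hand side is a contraction of modulus $\beta q<1$.

Define $a,b,x$ as in the proof of Theorem 1, and put $g:=1/(1-\beta p)$ and $w:=(1-\beta q)g>0$. Then

$$
a-\frac bw=R\,\frac{(1-p)(1-\beta q)-(1-q)(1-\beta p)}{1-\beta q}=W\nu_\infty^*.
$$

As in (4), the substitution $V=\alpha R+xg+E$ gives

$$
E=\max\bigl\{\beta pE,\;\;\beta qE+Ww(\nu-\nu_\infty^*)\bigr\}.
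$$

Its solution is $E=Ww\max\{\nu-\nu_\infty^*,0\}/(1-\beta q)$. The second entry minus the first therefore has the sign of $\nu-\nu_\infty^*$. □

## B Proof of Proposition 2

Define $a,b,g_t,w_t$ as in the proof of Theorem 1. Now $b<0$, while $w_t>0$ still holds. Put

$$
h_t:=\sum_{s=0}^{t-1}(\beta q)^s,\qquad u_t:=h_t-\beta p\,h_{t-1}=1+(\beta q-\beta p)h_{t-1}.
$$

Then $\widetilde\nu_t=(a-bu_t)/W$, which gives the stated monotonicity. The substitution $V_t=\alpha R+bh_t+F_t$ turns (1) into

$$
F_t=\max\bigl\{\beta pF_{t-1}+W(\widetilde\nu_t-\nu),\;\;\beta qF_{t-1}\bigr\},\qquad F_0=0. \tag{5}
$$

Suppose $\nu\ge\widetilde\nu_t$. Then $\nu\ge\widetilde\nu_s$ for all $s\le t$, so $F_0=\dots=F_{t-1}=0$. The entries in state $t$ are $W(\widetilde\nu_t-\nu)$ and $0$. Thus not promoting is optimal, and promoting is optimal exactly when $\nu=\widetilde\nu_t$.

Suppose $\nu<\widetilde\nu_t$, and put $e:=W(\widetilde\nu_t-\nu)>0$. We claim that $F_s\le eg_s$ for $0\le s\le t$. This is clear for $s=0$. If it holds for $s-1$, the first entry of (5) in state $s$ is at most $\beta p\,eg_{s-1}+e=eg_s$, and the second is at most $\beta q\,eg_{s-1}=e(g_s-w_s)<eg_s$. This proves the claim.

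In state $t$, the first entry therefore exceeds the second by

$$
e-(\beta q-\beta p)F_{t-1}\;\ge\; e\,[1-(\beta q-\beta p)g_{t-1}]\;=\;ew_t\;>\;0,
$$

so only promoting is optimal. Hence $\widetilde\nu_t$, and no other number, satisfies Definition 1. □
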